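# On the Consistency Boundary of the SCAD-Penalized Empirical Likelihood Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract:** The penalized empirical likelihood estimator is defined as a global minimizer. We determine when it is consistent in correctly specified, strongly identified, light-tailed linear instrumental variable models with $r_n$ instruments, $p_n$ regressors and $q_n$ nonzero coefficients. The answer depends on one explicit quantity. The estimator is consistent in every design if this quantity vanishes, and inconsistent in some design if it diverges. Without a penalty, the boundary is $p_nr_n\asymp n$, although GMM needs only $r_n/n\to0$. When the three dimensions have the same order, the oracle property is attainable if $q_n^2\log n/n\to0$. If $q_n^2\log n/n\to\infty$, it can fail for every vanishing regularization parameter, even a data-dependent one. A single observation causes the failure, and capping the implied weights removes it.

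**Keywords:** diverging number of parameters; global minimizer; inconsistency; penalized empirical likelihood

**JEL Classification:** C14; C26; C52

## 1. Introduction

Empirical likelihood (EL) is often recommended for models with many moment restrictions because of its small higher-order bias (Qin and Lawless 1994; Donald et al. 2003; Newey and Smith 2004). When there are also many parameters, one can add the SCAD penalty of Fan and Li (2001). The resulting penalized EL (PEL) estimator selects variables and estimates their coefficients in one step.

Its theory in diverging dimension was developed by Leng and Tang (2012), Chang et al. (2015), and Ando and Sueishi (2019). Let $r_n$, $p_n$ and $q_n$ be the numbers of moments, parameters and nonzero parameters. Ando and Sueishi (2019) obtained both $\sqrt{n/p_n}$-consistency and the oracle property under $r_n^4/n\to0$ and $r_n^2p_n^3/n\to0$. They assumed that the population EL criterion is bounded away from zero outside each neighborhood of the truth, and they left the choice of the regularization parameter $\kappa_n$ open. These results do not tell us how large the dimensions and $\kappa_n$ can really be.

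This study answers that question for the linear instrumental variable model. The obstacle turns out to be global. Let $z_i$ be uniform on $\{-1,1\}^{p_n}$, and let

$$x_i=\sigma_iz_i,\qquad y_i=x_i'\theta_0+u_i, \tag{1}$$

where $u_i$ is a fair sign, $\sigma_i$ is a sign with $P(\sigma_i=-1)=1/4$, and $z_i,u_i,\sigma_i$ are independent. The instruments are valid and strong. Take an observation $k$ with $\sigma_k=-1$, a *defier* in the language of Angrist et al. (1996). At the false value $\theta_0+z_k$, the population moment is $-z_k/2$, whereas the moment of observation $k$ is $(p_n+u_k)z_k$. Moving probability of order $1/p_n$ to that observation cancels the discrepancy, and EL charges only about $1/p_n$ for the move. Hence EL can prefer this false value whenever it saves more than $1/p_n$ in penalty or in overidentification cost.

We show that this mechanism gives the exact worst-case boundary of consistency. We then prove $\sqrt{n/p_n}$-consistency and the oracle property from primitive conditions, allowing $r_n^2\log n/n\to0$. For dimensions of the same order, this replaces $q_n^5/n\to0$ by $q_n^2\log n/n\to0$, and we show that no tuning can improve the new condition. To our knowledge, these are the first necessary conditions for consistency of EL or PEL with a diverging number of strongly identified parameters.

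Schennach (2007) and Ghosh and Chaudhuri (2019) showed, in fixed dimension, that EL degenerates under misspecification with unbounded moments. Here the model is correct, and the large moment arises because the parameter can align itself with one observation. Hjort et al. (2009), Chen et al. (2009) and the preprint arXiv:2612.22418 study the EL ratio at the true value, where this cannot happen. Chang et al. (2018) handle very high dimensions with a different estimator, which also penalizes the multipliers. Zhang and Zhang (2012) analyze global minimizers of concave-penalized least squares.

Section 2 states the results and Section 3 concludes. Appendix A contains the proofs.

## 2. PEL Estimator and Its Consistency Boundary

We observe an i.i.d. sample, whose distribution may depend on $n$, from

$$y_i=x_i'\theta_0+u_i,\qquad E[z_iu_i]=0,$$

with $x_i\in\mathbb R^{p_n}$ and $z_i\in\mathbb R^{r_n}$. The support $S$ of $\theta_0$ has $q_n$ elements, where $1\le q_n\le p_n\le r_n$. Let $b_n=\min_{j\in S}|\theta_{0j}|$ and $m_i(\theta)=z_i(y_i-x_i'\theta)$. With $\log t=-\infty$ for $t\le0$, define

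$$\hat Q_n(\theta)=\sup_{\lambda\in\mathbb R^{r_n}}\frac1n\sum_{i=1}^n\log(1+\lambda'm_i(\theta)),\qquad \hat\theta_n\in\arg\min_{\theta\in\Theta_n}\Big\{\hat Q_n(\theta)+\sum_{j=1}^{p_n}p_{\kappa_n}(\theta_j)\Big\}.$$

Here $p_\kappa(t)=\int_0^{|t|}\min\{\kappa,(a\kappa-v)_+/(a-1)\}\,dv$ is the SCAD penalty with fixed $a>2$. The case $\kappa_n=0$ is ordinary EL. So that a minimizer exists, we take $\Theta_n=[-n,n]^{p_n}$ and assume $\|\theta_0\|_\infty\le n-1$.

Write $w_i=(u_i,x_i',z_i')'$, $G=E[z_ix_i']$, $\Omega=E[u_i^2z_iz_i']$, $H=G'\Omega^{-1}G$ and $V_{1n}=(H_{SS})^{-1}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. We use two conditions, in which $K$ is a constant.

**Assumption 1.** *(i) $E\exp\{(\alpha'w_i)^2/K^2\}\le2$ for every unit vector $\alpha$; (ii) $r_n/n\to0$.*

**Assumption 2.** *The smallest singular values of $G$ and $\Omega$ are at least $1/K$.*

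Define

$$B_n=\frac{r_n}n+q_n\kappa_n^2,\qquad s_n=\min\Big\{p_n,\frac{B_n}{\kappa_n^2}\Big\},\qquad D_n=s_n\log\frac{ep_n}{s_n}+\log n,\qquad \Delta_n=B_nD_n,$$

with $s_n=p_n$ if $\kappa_n=0$. The objective at $\theta_0$ is $O_p(B_n)$, so a competing value can afford about $s_n$ large coordinates. The criterion at a distant competitor of that size can be as small as $1/D_n$.

**Theorem 1.**

1. *Under Assumptions 1 and 2, if $\Delta_n\to0$, then*
$$\|\hat\theta_n-\theta_0\|=O_p\Big(\sqrt{B_n(1+\Delta_n\log n)}\Big)=o_p(1).$$
2. *Take any sequences $r_n,p_n,q_n,\kappa_n$ with $\Delta_n\to\infty$, $B_n\to0$ and $r_n\log n/n\to0$. There are designs satisfying Assumptions 1 and 2 with a universal $K$ for which*
$$P(\|\hat\theta_n-\theta_0\|>1/2)\to1.$$
*They have at most $r_n$ instruments, $p_n$ regressors and $q_n$ nonzero coefficients, all equal to one.*

Because $\Delta_n$ is nondecreasing in each dimension, the two parts concern the same class of designs. For ordinary EL, the boundary is $p_nr_n\asymp n$. The designs in part 2 are not statistically hard: by Lemma A1(a), penalized GMM with identity weighting has error $O_p(\sqrt{B_n})=o_p(1)$ in all of them.

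Theorem 1 does not contradict Ando and Sueishi (2019), but it shows that their Assumption 1 is substantive. In design (1), the population criterion at $\theta_0+z_k$ is $O(1/p_n)$, so that assumption fails as soon as $p_n\to\infty$.

We turn to the rate and the oracle property. The oracle EL estimator minimizes $\hat Q_n$ over $\Theta_n$ subject to $\theta_{S^c}=0$.

**Assumption 3.** *(i) $r_n^2\log n/n\to0$; (ii) $\Delta_n\to0$; (iii) $\kappa_n^2(1+\Delta_n\log n)/b_n^2\to0$.*

Condition (iii) follows from (ii) if $b_n$ is bounded away from zero. If $\Delta_n\log n=O(1)$, it requires only $\kappa_n/b_n\to0$, whereas Ando and Sueishi (2019) require $\sqrt{q_n}\kappa_n/b_n\to0$.

**Theorem 2.** *Let Assumptions 1–3 hold.*

1. *$\|\hat\theta_n-\theta_0\|=O_p(\sqrt{p_n/n})$.*
2. *If also $n\kappa_n^2/\log(2p_n)\to\infty$, then $\hat\theta_n$ equals the oracle EL estimator with probability approaching one. Moreover, $\|\hat\theta_n-\theta_0\|=O_p(\sqrt{q_n/n})$, and for nonrandom unit vectors $\alpha_n$,*
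$$\sqrt n\,\alpha_n'V_{1n}^{-1/2}(\hat\theta_n-\theta_0)_S\xrightarrow{d}N(0,1).$$

Under Assumption 3(i), we have $D_nr_n/n\to0$. Also, $s_n\le2q_n$ whenever $q_n\kappa_n^2\ge r_n/n$. For coefficients bounded away from zero, the admissible range is therefore

$$\sqrt{\frac{\log(2p_n)}n}\ \ll\ \kappa_n\ \ll\ \frac1{\sqrt{q_n\{q_n\log(ep_n/q_n)+\log n\}}}.$$

Theorem 1 shows that the upper end is sharp. If $r_n=O(q_n)$ and $q_n^2\log n/n\to0$, the range is nonempty. Part 1 of the next theorem shows that this growth condition is sharp too, including the logarithm.

One of the constructions for Theorem 1 has a singular moment variance at a false parameter value. Part 2 shows that ordinary EL can be inconsistent without this feature.

**Theorem 3.** *In each case below there are designs with the stated properties that satisfy Assumptions 1 and 2 and $\inf_\theta\lambda_{\min}(E[m_i(\theta)m_i(\theta)'])\ge1/K$.*

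1. *Let $q_n^2\log n/n\to\infty$ and $2q_n\le p_n=r_n=o(n)$. All nonzero coefficients equal one. With probability approaching one, simultaneously for all $\kappa\in[0,1/(2a)]$, the PEL estimator either selects an irrelevant regressor or estimates at least a third of the nonzero coefficients below $1/2$.*
2. *Let $r_n=2p_n$ and $n^{2/3+\delta}\le p_n\le n^{1-\delta}$ for some $\delta>0$. With probability approaching one, the first coordinate of the ordinary EL estimator is wrong by more than $1/2$.*

The proof also shows that, in design (1), $\hat Q_n\le1/p_n$ along an entire half-line with probability approaching one. The usual joint EL confidence region in $\mathbb R^{p_n}$ is thus unbounded when $\sqrt n\ll p_n\ll n$, despite strong identification.

There is a simple repair. Define

$$\rho(v)=\min_{0<\omega\le2}\{\omega(1+v)-1-\log\omega\}=\begin{cases}\log(1+v),&v\ge-1/2,\\2v+1-\log2,&v<-1/2.\end{cases}$$

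Let $\tilde Q_n$ and $\tilde\theta_n$ be defined like $\hat Q_n$ and $\hat\theta_n$, with $\rho(v)$ in place of $\log(1+v)$. This caps each implied weight at twice the uniform weight. Similar devices appear in survey calibration (Deville and Särndal 1992) and in the pseudo-logarithm of Owen (2001).

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $B_n\to0$.*

1. *$\|\tilde\theta_n-\theta_0\|=O_p(\sqrt{B_n})$. If $\kappa_n/b_n\to0$, the rate is $O_p(\sqrt{r_n/n})$.*
2. *Suppose that $r_n^3/n^2\to0$ and $\sqrt{\log(2p_n)/n}+r_n/n\ll\kappa_n\ll b_n$. With probability approaching one, $\tilde\theta_n$ is the minimizer of $\tilde Q_n$ subject to $\theta_{S^c}=0$.*
3. *Under the conditions of part 2 of Theorem 2, $P(\tilde\theta_n=\hat\theta_n)\to1$.*

For dimensions of the same order, capping extends consistency to $q_n=o(n)$ and exact selection to $q_n=o(n^{2/3})$.

## 3. Conclusions

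With many endogenous regressors, EL can reconcile a false parameter value with the data by reweighting one observation. In the worst case, this confines consistency to the boundary $\Delta_n\asymp1$ and the oracle property to $q_n\lesssim\sqrt{n/\log n}$. A cap on the weights overcomes both limits, and it leaves the estimator unchanged wherever Theorem 2 gives the oracle property.

Our positive results assume linear moments and sub-Gaussian variables, while the negative results apply to every larger class. All of them concern the global minimizer. For ordinary EL with $r_n=2p_n$ and a moment variance that is uniformly nonsingular in $\theta$, we locate the critical dimension only between $n^{1/2}$ and $n^{2/3}$. Its exact order in that subclass remains open.

## Appendix A

We drop most subscripts $n$. The letters $c$ and $C$ stand for positive constants, $\mathbb E_n$ is the sample average, and w.p.a.1 means with probability approaching one. We regard $m_i$, $\bar m=\mathbb E_nm_i$, $\hat Q$ and $\tilde Q$ as functions of $h=\theta-\theta_0$. Define

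$$\phi(v)=\min(v^2,|v|),\qquad U=\max_i|u_i|,\qquad N(h)=\max_i(|x_i'h|+|z_i'Gh|).$$

With $\pi_\kappa=(a+1)\kappa^2/2$, the penalty satisfies

$$\kappa\min(|t|,\kappa)\le p_\kappa(t)\le\min(\kappa|t|,\pi_\kappa),\qquad p_\kappa(t)=\pi_\kappa\ \text{ for }|t|\ge a\kappa. \tag{A1}$$

The function $\rho$ is concave, $\rho'$ is 4-Lipschitz, and

$$v-\phi(v)\le\rho(v)\le v-\tfrac14\phi(v),\qquad|\rho'(v)-1|\le\min(1,2|v|),\qquad|\rho'(v)-1+v|\le2v^2. \tag{A2}$$

Since $\rho(v)\ge\log(1+v)$, we have $0\le\hat Q\le\tilde Q$. If the instruments split into blocks and each observation has at most one nonzero block, then $\hat Q$ is the sum of the blockwise criteria. We call this *separation*.

The first lemma collects standard bounds (see Vershynin 2018). The splitting in part (c) follows Adamczak et al. (2010).

**Lemma A1.** *Let Assumption 1 hold.*

*(a) $\varepsilon_n:=\|\mathbb E_nww'-Eww'\|+r/n=O_p(\sqrt{r/n})$.*

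*(b) For given $s\in[1,p]$, w.p.a.1 we have $U^2\le C\log n$, $\max_i\|w_i\|^2\le C(r+\log n)$, and*
$$N(h)\le C\sqrt{s\log(ep/s)+\log n}\,(\|h\|+\|h\|_1/\sqrt s)\quad\text{for all }h.$$

*(c) W.p.a.1, for all unit $\alpha$ and all $\tau>0$,*
$$\mathbb E_n\phi(\tau(\alpha'w)^2)\le C(\tau^2+\tau r/n),\qquad\mathbb E_n(\alpha'w)^4\le C(1+r^2/n).$$

*(d) If $r\log^2n/n\to0$, then $\|\mathbb E_nu^2zz'-\Omega\|=O_p(\sqrt{r/n})$. Moreover, over any nonrandom set of at most $n$ vectors $\beta$ of bounded norm,*
$$\max_\beta\|\mathbb E_n(1+|u|+|\beta'w|)^4ww'\|=O_p(1).$$

**Proof of Lemma A1.** The norm of a symmetric matrix of order at most $3r$ is at most twice its largest absolute quadratic form over a fixed net of at most $9^{3r}$ unit vectors. Bernstein's inequality on this net gives (a).

In (b), the first two bounds are union bounds. A union bound over observations, supports and nets gives $N(h)\le C\{s\log(ep/s)+\log n\}^{1/2}\|h\|$ for all $\lceil s\rceil$-sparse $h$. Split a general $h$ into groups of $\lceil s\rceil$ coordinates in decreasing order of magnitude. The norms of the groups sum to at most $\|h\|+\|h\|_1/\sqrt s$.

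For (c), a fixed $\alpha$ and a fixed set $I$ of size $j$ satisfy $P\{\sum_{i\in I}(\alpha'w_i)^2>K^2t\}\le2^je^{-t}$. By a union bound, w.p.a.1 the $j$ largest squares $(\alpha'w_i)^2$ sum to at most $C\{r+j\log(en/j)\}$, for all $\alpha$ and $j$. Let $j_0\in\{0,\dots,n\}$ be the largest integer with $j_0\log(en/j_0)\le r$. The $j_0$ largest squares sum to at most $Cr$. For $j>j_0$, the $j$th largest is at most $C\log(en/j)$, so the remaining fourth powers sum to at most $Cn$. Both claims follow.

For (d), take $(f,L)=(u^2,C\log n)$ or $((1+|u|+|\beta'w|)^4,C\log^2n)$. Truncating $f$ at $L$ changes no observation w.p.a.1 and changes the means by $O(1/n)$. By the Cauchy–Schwarz inequality, $Y=f1\{f\le L\}(\alpha'w)^2$ satisfies $EY^j\le Cj!(CL)^{j-2}$ for $j\ge2$. Bernstein's inequality bounds $|\mathbb E_nY-EY|$ by $C(\sqrt{t/n}+Lt/n)$ with probability at least $1-2e^{-t}$. Apply this on the net, with $t$ a large multiple of $r$ in the first case and of $r+\log n$ in the second. □

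The next lemma uses the small-ball method of Koltchinskii and Mendelson (2015). Call vectors $f_1,\dots,f_n$ *spread* if, for a fixed $c_0>0$ and every unit $\alpha$, at least $c_0n$ of them satisfy $|\alpha'f_i|\ge c_0$. Independent copies of a vector of dimension $o(n)$ with $E(\alpha'f)^2\ge c$ and $E(\alpha'f)^4\le C$ are spread w.p.a.1. This follows from the Paley–Zygmund inequality and the Vapnik–Chervonenkis inequality for half-spaces.

**Lemma A2.** *Let $f_1,\dots,f_n$ be spread, with mean $\bar f$.*

*(a) If $\|\bar f\|\le c$, then $\mathbb E_n\rho(\lambda'f)$ attains its maximum. The maximum is at most $C\|\bar f\|^2$, and every maximizer has norm at most $C\|\bar f\|$.*

*(b) If $\|\bar f-g\|\le c$ and $f_k=-Lg$ for some $k$ and $L>0$, then*
$$\sup_\lambda\mathbb E_n\log(1+\lambda'f)\le1/L+C\|\bar f-g\|^2.$$

*(c) Under Assumptions 1 and 2, w.p.a.1 the $m_i(h)$ are spread for all $\|h\|\le c$. In particular, $\hat Q(0)\le\tilde Q(0)=O_p(r/n)$.*

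**Proof of Lemma A2.** By (A2), for any $g$,
$$\mathbb E_n\rho(\lambda'f)\le\lambda'g+\|\lambda\|\|\bar f-g\|-c\phi(\|\lambda\|).$$
Taking $g=0$ gives (a). In (b), a finite logarithm requires $1+\lambda'f_k>0$, that is, $\lambda'g<1/L$. For (c), the $m_i(0)$ are spread w.p.a.1, and Lemma A1(a) gives $\mathbb E_n|\alpha'\{m_i(h)-m_i(0)\}|\le C\|h\|$. Markov's inequality completes the proof. □

**Lemma A3.** *Under Assumptions 1 and 2, w.p.a.1 every $h$ with $\|h\|\ge C\varepsilon_n$ satisfies*
$$\tilde Q(h)\ge c\min(1,\|h\|^2),\qquad\hat Q(h)\ge c\min\Big\{1,\ \|h\|^2,\ \frac{\|h\|^2}{N(h)(U+N(h))}\Big\}.$$

**Proof of Lemma A3.** Put $\ell=(1+\|h\|^2)^{1/2}$, $\bar h=\min(1,\|h\|)$, $\lambda=-\tau Gh/(\ell\|Gh\|)$ and $v_i=\lambda'm_i(h)$. Since $\|\bar m(h)+Gh\|\le\varepsilon_n\ell$, we have $\mathbb E_nv\ge\tau(c\bar h-\varepsilon_n)$. Also, $v_i$ is $\tau$ times a product of two unit linear forms in $w_i$. By (A2) and Lemma A1(c),
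$$\mathbb E_n\rho(v)\ge\tau(c\bar h-C\varepsilon_n-C\tau).$$
This is at least $c\tau\bar h$ whenever $\tau$ is at most a small multiple of $\bar h$, which proves the first bound.

Next, $|v_i|\le K\tau N(h)(U+N(h))/(\ell\|h\|)$. Take $\tau$ to be a small multiple of
$$\min\{\bar h,\ \ell\|h\|/[N(h)(U+N(h))]\}.$$
Then $|v_i|\le1/2$, so $\rho(v_i)=\log(1+v_i)$. The second bound follows because $\bar h\ell\ge\|h\|$. □

**Lemma A4.** *Let Assumptions 1 and 2 hold. Take any $B\ge r/n$ and $s\in[1,p]$, put $D=s\log(ep/s)+\log n$, and suppose that $\Delta=BD\to0$. If a random $h$ satisfies $\hat Q(h)=O_p(B)$ and $\|h\|_1\le O_p(\sqrt s)(\|h\|+\sqrt B)$, then*
$$\|h\|^2\le O_p(r/n)+O_p(1+\Delta\log n)\,\hat Q(h). \tag{A3}$$

**Proof of Lemma A4.** We work on an event of probability arbitrarily close to one on which the $O_p$ bounds hold with fixed constants. Lemma A1(b) gives $N:=N(h)\le C\sqrt D(\|h\|+\sqrt B)$.

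Let $M$ be a large constant. If $\|h\|\le M\sqrt B$, then $N\le C\sqrt\Delta$. Otherwise, Lemma A3 applies, and $\hat Q(h)\le CB$ forces its minimum to be attained by the third term. Since now $N^2\le CD\|h\|^2$, we get $N\le C\Delta(U+N)$, and hence $N\le C\Delta\sqrt{\log n}$.

In both cases, $N(U+N)\le C(1+\Delta\log n)$. By Lemma A3 again, either $\|h\|\le C\varepsilon_n$ or $\hat Q(h)\ge c\min\{1,\|h\|^2/(1+\Delta\log n)\}$. As $\hat Q(h)=o_p(1)$, this proves (A3). □

**Proof of Theorem 1.** *Part 1.* Let $\hat h=\hat\theta-\theta_0$. Comparison with $\theta_0$ gives $\hat Q(\hat h)+\sum_jp_\kappa(\hat\theta_j)=O_p(B)$.

Suppose that $s<p$, so that $s=B/\kappa^2\ge q$. By (A1), only $O_p(s)$ coordinates of $\hat\theta$ exceed $\kappa$ in absolute value. The others have $\ell_1$-norm $O_p(B/\kappa)=O_p(\sqrt{sB})$. Therefore $\|\hat h\|_1\le O_p(\sqrt s)(\|\hat h\|+\sqrt B)$, which also holds trivially if $s=p$. Lemma A4 gives the rate, and $B(1+\Delta\log n)\le B+\Delta^2\to0$.

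*Part 2: dimensions.* Let $\delta=\Delta^{-1/4}\to0$ and $\ell=\lfloor p/s\rfloor$. Passing to subsequences, we may assume that one of two cases holds for all $n$.

- Case 1: $r/n\le\delta q\kappa^2$. Put $q_*=q$. Put $J=\lfloor q/8\rfloor$ if $p\ge2q$, and $J=0$ otherwise. Here $B\le2q\kappa^2$ and $q\le s\le2q$.
- Case 2: $r/n>\delta q\kappa^2$. Put $q_*=1$ and $J=\lfloor\delta^2s\rfloor$. Here $\delta B\le2r/n$, so $r\ge n\delta^{-3}/(2D)\to\infty$.

Set $p_*=q_*+J\ell\le p$ and $D_*=q_*+J\log(e\ell)+\log n$. Since $\frac12\log(ep/s)\le\log(e\ell)\le C\log n$, both cases give $D_*\ge c\delta^2D$. Thus
$$1/D_*\le C\delta^2B. \tag{A4}$$

*The design.* Let $\theta_0\in\mathbb R^{p_*}$ consist of $q_*$ ones followed by zeros. Define a random $v\in\mathbb R^{p_*}$ whose first $q_*$ entries are independent fair signs. The other entries form $J$ independent groups of length $\ell$. Each group has one nonzero entry, equal to $\pm\sqrt{\log(e\ell)}$, with uniform sign and position.

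For a group $v_g$ and a unit $\alpha$, convexity gives $Ee^{(\alpha'v_g)^2}=\ell^{-1}\sum_j(e\ell)^{\alpha_j^2}\le1+e$. By independence and symmetry, $v$ is sub-Gaussian with a universal constant. Put $\tau^2=1+\log n/\|v\|^2$, which is nonrandom and satisfies $\|\tau v\|^2=D_*$.

The instruments are $(z_A,z_B)$. Block $z_A$ has dimension $p_*$. Block $z_B$ is absent in Case 1 and has dimension $r-p_*\sim r$ in Case 2. There are three types of observation, and all draws are independent.

- Defier, with probability $n^{-1/2}$: $z_A=-x=\tau v$, $z_B=0$, $u=0$.
- Complier, with half the remaining probability: $z_A=x\sim N(0,I)$, $z_B=0$, $u\sim N(0,1)$.
- Nonparticipant, otherwise: $z_A=0$, $z_B\sim N(0,I)$, $y=0$, and $x$ is a fair sign times the first basis vector.

Assumption 1 holds. Indeed, either $\tau^2\le2$, or a defier has $\|w\|^2\le4\log n$ and hence $n^{-1/2}e^{\|w\|^2/8}\le1$. The matrices $\Omega$ and $G_A=E[z_Ax']$ are diagonal with entries $1/2+o(1)$, so Assumption 2 holds. The first $q_*$ diagonal entries of $G_A$ share a value $\gamma$. By separation, $\hat Q=\hat Q_A+\hat Q_B$.

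*The false value.* W.p.a.1 there is a defier $k$ for which at least half of the first $q_*$ entries of $v_k$ equal $-1$. Put $h^*=\gamma G_A^{-1}v_k$ and $\theta^*=\theta_0+h^*\in\Theta_n$. Then $\theta^*$ vanishes at those coordinates and has only $J$ nonzero coordinates outside $S$.

The population moment of block $A$ at $h^*$ is $-\gamma v_k$. The moment of observation $k$ is $\tau^2(v_k'h^*)v_k$, which is $-L$ times the population moment with $L\ge D_*$ for large $n$.

Divide all block-$A$ moments by $\|h^*\|\ge1$, which leaves $\hat Q_A$ unchanged. By Lemma A1(a), their sample and population means differ by $O_p(\sqrt{p_*/n})$. Given the types, the compliers are independent of $h^*$, so they make these vectors spread w.p.a.1. Lemma A2(b) and (A4) give
$$\hat Q_A(h^*)\le C\delta^2B+O_p(p_*/n). \tag{A5}$$

*Case 1.* The objective at $\theta^*$ is at most $\frac58q\pi_\kappa+o_p(q\kappa^2)$. Since $\kappa\to0$, every $\theta$ within distance $1/2$ of $\theta_0$ has penalty at least $q\pi_\kappa$. W.p.a.1, no such $\theta$ is a minimizer.

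*Case 2.* Here $\theta_1^*=0$, so the block-$B$ moments vanish at $\theta^*$. Its penalty is at most $J\pi_\kappa\le C\delta^2B$. By (A5), its objective is $o_p(r/n)$.

If $\theta_1\ne0$, the block-$B$ moments of the $n_B\sim n/2$ nonparticipants are $\theta_1g_i$, where the $g_i$ are independent $N(0,I)$. Let $\bar g$ be their mean and take $\lambda=\bar g/(2\theta_1)$. Conditioning on each $g_i$ shows that
$$\max_i|\bar g'g_i|=O_p\Big(\sqrt{(r+\log n)\log n/n}\Big)=o_p(1).$$
Using $\log(1+t)\ge t-t^2$, we obtain $n\hat Q_B\ge(1/4-o_p(1))n_B\|\bar g\|^2\ge r/5$ w.p.a.1, for all $\theta_1\ne0$. Hence $\hat\theta_1=0$ w.p.a.1, while $\theta_{01}=1$. □

The next lemma describes the capped criterion near its restricted minimizer. It allows $S$ to be empty.

**Lemma A5.** *Let Assumptions 1 and 2 hold with $r^3/n^2\to0$. Let $h^o$ minimize $\tilde Q$ subject to $h_{S^c}=0$. Then $\|h^o\|=O_p(\sqrt{r/n})$, and w.p.a.1 the gradient $\psi=\nabla\tilde Q(h^o)$ exists and has $\psi_S=0$. Moreover:*

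*(a) Over any nonrandom set of at most $2p$ vectors $\beta$ of bounded norm,*
$$\max_\beta|\beta'\{\psi-Hh^o+G'\Omega^{-1}\bar m(0)\}|=O_p(r/n).$$

*(b) If $\|d\|=O_p(\sqrt{r/n})$, then $\tilde Q(h^o+d)\ge\tilde Q(h^o)+\psi'd+c\|d\|^2$ w.p.a.1.*

*(c) If $r^2\log n/n\to0$ and $\|h\|=O_p(\sqrt{r/n})$, then $\hat Q(h)=\tilde Q(h)$ w.p.a.1.*

**Proof of Lemma A5.** Lemmas A2 and A3 show that $h^o$ and every maximizing multiplier $\lambda^o$ have norm $O_p(\sqrt{r/n})$. Hence $\lambda^{o\prime}m_i(h^o)>-1/2$ for all but $o_p(n)$ indices. By strict concavity of $\rho$ on that range, the difference of two maximizers is orthogonal to all these $m_i(h^o)$. The vectors are spread, so $\lambda^o$ is unique.

Put $\zeta_i=z_i'\lambda^o$, $\xi_i=x_i'h^o$ and $\omega_i=\rho'(\zeta_i(u_i-\xi_i))$. The first-order conditions and Danskin's theorem give
$$\mathbb E_n[\omega(u-\xi)z]=0,\qquad\psi=-\mathbb E_n[\omega\zeta x],\qquad\psi_S=0. \tag{A6}$$
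From (A2), the Lipschitz property of $\rho'$, and $\min(1,2|\zeta\xi|)\le|\zeta|+|\xi|$,
$$|\omega-1|\le C(1+|u|)(|\zeta|+|\xi|),\qquad|\omega-1+\zeta u|\le2\zeta^2u^2+4|\zeta\xi|. \tag{A7}$$

(a) By (A7),
$$|\omega(u-\xi)-(u-\xi-\zeta u^2)|+|\omega\zeta-\zeta|\le C(1+|u|)^3(\zeta^2+\xi^2).$$
Let $\alpha=\Omega^{-1}G\beta$. Multiply the first two equations of (A6) by $\alpha'$ and $\beta'$, respectively, and apply Lemma A1(a) and (d). Uniformly in $\beta$,
$$\alpha'\{\bar m(0)-Gh^o-\Omega\lambda^o\}=O_p(r/n),\qquad\beta'(\psi+G'\lambda^o)=O_p(r/n).$$
Adding these proves (a).

(b) Evaluate the inner objective at $h^o+d$ with multiplier $\lambda^o-tGd$, where $t>0$ is fixed. Put $\nu_i=-tz_i'Gd$ and $\eta_i=x_i'd$. The argument of $\rho$ changes by $\chi_i=\nu_i(u_i-\xi_i)-\zeta_i\eta_i-\nu_i\eta_i$. Because $\rho'$ is 4-Lipschitz, (A6) yields
$$\tilde Q(h^o+d)\ge\tilde Q(h^o)+\psi'd+t\,\mathbb E_n[\omega(z'Gd)(x'd)]-2\mathbb E_n\chi^2.$$
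By (A7) and Lemma A1(d), $\mathbb E_n(\omega-1)^2=O_p(r/n)$. Since $(r/n)(1+r^2/n)\to0$, Lemma A1 and the Cauchy–Schwarz inequality give
$$\mathbb E_n[\omega(z'Gd)(x'd)]=\|Gd\|^2+o_p(1)\|d\|^2,\qquad\mathbb E_n\chi^2\le(Ct^2+o_p(1))\|d\|^2.$$
A small $t$ proves (b).

(c) The multiplier attaining $\tilde Q(h)$ has norm $O_p(\sqrt{r/n})$. By Lemma A1(b),
$$\max_i|\lambda'm_i(h)|=O_p\Big(\sqrt{r(r+\log n)\log n/n}\Big)=o_p(1).$$
Thus $\rho$ agrees with the logarithm at this multiplier, and $\tilde Q(h)\le\hat Q(h)\le\tilde Q(h)$. □

**Proof of Theorems 2 and 4.** *Step 1: preliminary rates.* Let $\tilde h=\tilde\theta-\theta_0$. Comparison with $\theta_0$ gives $\tilde Q(\tilde h)=O_p(B)$, so $\|\tilde h\|=O_p(\sqrt B)$ by Lemma A3.

Suppose from now on that $\kappa/b\to0$. For any $\theta$, and any $\vartheta$ with $\min_{j\in S}|\vartheta_j|\ge b/2$,
$$q\pi_\kappa-\sum_{j\in S}p_\kappa(\theta_j)\le\pi_\kappa\,\#\{j\in S:|\theta_j|<a\kappa\}\le C(\kappa/b)^2\|\theta-\vartheta\|^2. \tag{A8}$$
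With $\vartheta=\theta_0$, this gives $\tilde Q(\tilde h)\le O_p(r/n)+o(1)\|\tilde h\|^2$. Lemma A3 then yields $\|\tilde h\|=O_p(\sqrt{r/n})$, proving part 1 of Theorem 4.

*Step 2: the restricted minimizer.* Assume also that $r^3/n^2\to0$. The eigenvalues of $H$ are bounded away from zero and infinity. Apply Lemma A5(a) with $\beta=V_{1n}\alpha$, extended by zeros, where $\|\alpha\|\le C$. This gives
$$\alpha'h_S^o=\alpha'V_{1n}\{G'\Omega^{-1}\bar m(0)\}_S+O_p(r/n). \tag{A9}$$
For $j\notin S$, take $\beta_j=1$, $\beta_S=-V_{1n}H_{Sj}$, and all other entries zero. Then $\beta'\psi=\psi_j$ and $\beta'Hh^o=0$.

Thus every coordinate of $h^o$ and $\psi$ is a nonrandom linear form of bounded norm in $\bar m(0)$, up to a uniform error $O_p(r/n)$. Bernstein's inequality gives
$$\|h^o\|_\infty+\|\psi\|_\infty=O_p\big(\sqrt{\log(2p)/n}+r/n\big). \tag{A10}$$
If $r^2/n\to0$, second moments also give $\|h^o\|=O_p(\sqrt{q/n})$ and $\|\psi\|=O_p(\sqrt{p/n})$.

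*Step 3: comparison.* Put $d=\tilde h-h^o$. The penalty at $\theta_0+h^o$ is at most $q\pi_\kappa$. By Lemma A5(b) and (A8), w.p.a.1,
$$0\ge\psi'd+c\|d\|^2+\sum_{j\notin S}p_\kappa(d_j)-o(1)\|\tilde\theta-\vartheta\|^2. \tag{A11}$$
Taking $\vartheta=\theta_0$ gives $\|d\|\le C(\|\psi\|+\|h^o\|)$. Hence $\|\tilde h\|=O_p(\sqrt{p/n})$ if $r^2/n\to0$.

Under the conditions of part 2 of Theorem 4, the quantity in (A10) is $o_p(\kappa)$. We may then take $\vartheta=\theta_0+h^o$ in (A11). Since $p_\kappa(t)+ct^2/4\ge\min(1,c/4)\kappa|t|$ and $\psi_S=0$, the right side of (A11) is at least $c\|d\|^2/2$ w.p.a.1. Therefore $d=0$. The restricted minimizer is unique by Lemma A5(b). This proves part 2 of Theorem 4.

*Step 4: return to EL.* Let Assumption 3 hold. By (A8) and (A3),
$$\hat Q(\hat h)\le O_p(r/n)+C(\kappa/b)^2\|\hat h\|^2\le O_p(r/n)+o_p(1)\hat Q(\hat h).$$
Thus $\hat Q(\hat h)=O_p(r/n)$. Apply Lemma A4 with $B=r/n$ and $s=p$. The corresponding $\Delta\log n$ tends to zero, so $\|\hat h\|=O_p(\sqrt{r/n})$.

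Lemma A5(c) now gives $\hat Q(\hat h)=\tilde Q(\hat h)$ w.p.a.1. Since $\hat Q\le\tilde Q$ everywhere, $\hat\theta$ also minimizes the capped penalized objective, and Step 3 applies to it. The same argument under the restriction $h_{S^c}=0$ identifies the oracle EL estimator with $\theta_0+h^o$.

This proves the rates and oracle equality in Theorem 2, as well as part 3 of Theorem 4. Asymptotic normality follows from (A9) and Lyapunov's theorem, because $r/n=o(n^{-1/2})$ and the summands have bounded fourth moments. □

**Proof of Theorem 3.** *Part 1.* Split the regressors and instruments into blocks of sizes $q$, $d=\lceil n^{1/8}\rceil$ and $p-q-d$. Each observation is assigned to one block with probability $1/3$, and its other blocks are zero. Block 1 follows design (1), with all coefficients equal to one. Blocks 2 and 3 have zero coefficients, $z=x\sim N(0,I)$, and an independent fair sign as error. Then $E[m_i(\theta)m_i(\theta)']\succeq I/3$ for all $\theta$. By separation, the PEL problem splits into three problems with a common $\kappa$.

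Apply Lemma A5 to block 2 with $S$ empty. W.p.a.1, $\hat Q_2(0)=\tilde Q_2(0)$, and $\|\psi+\bar m_2(0)\|_\infty=O_p(d/n)$. Given the assignments, $\bar m_2(0)$ has independent normal entries with variance of order $1/n$. Hence $\|\psi\|_\infty\ge c\sqrt{\log n/n}$ w.p.a.1.

If zero minimizes the penalized $\hat Q_2$, it also minimizes the penalized $\tilde Q_2$, which requires $\kappa\ge\|\psi\|_\infty$. Excluding all irrelevant regressors therefore forces $\kappa\ge c\sqrt{\log n/n}$.

In block 1, choose a defier $k$ with at least half of the entries of $z_k$ equal to $-1$, and put $h^*=z_k$. The population moment is $-z_k/6$, and $m_k(h^*)=(q+u_k)z_k$. For an independent uniform sign vector $z$ and a unit $\alpha$,
$$E[(\alpha'z)^2(z'h^*)^2\mid h^*]=q+2(\alpha'h^*)^2-2\ge q-2.$$
The observations with $\sigma_i=1$ thus make the vectors $m_i(h^*)/\sqrt q$ spread w.p.a.1. Lemmas A1(a) and A2(b) give
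$$\hat Q_1(h^*)\le1/q+O_p(q/n)=o_p(q\log n/n).$$
At least half of the block-1 coefficients vanish at $h^*$. Uniformly over $\kappa\ge c\sqrt{\log n/n}$, the minimal objective of block 1 is therefore at most $(1/2+o_p(1))q\pi_\kappa$. By (A1), at least $q/3$ of its estimated coefficients lie below $a\kappa\le1/2$.

*Part 2.* Let all coefficients equal one, and let $z_A,z_B\in\mathbb R^p$. With probability $1/2$, an observation belongs to group $A$: it follows design (1) with instruments $z_A$, and $z_B=0$. Otherwise it belongs to group $B$, where $z_A=0$, $z_B\sim N(0,I)$,
$$x=(100\,\iota\epsilon,0,\dots,0)',\qquad u=\epsilon(1+100\,\iota).$$
Here $\epsilon$ is a fair sign, $\iota$ is Bernoulli with mean $10^{-4}$, and $z_B,\epsilon,\iota$ are independent. The required conditions hold, and $\hat Q(h)=\hat Q_A(h)+\hat Q_B(h_1)$.

*Block A.* Let $\hat G=\mathbb E_nz_Ax'$, so that $\|\hat G-I/4\|=o_p(1)$. Let $\check h=\hat G^{-1}\bar m_A(0)$, whose norm is $o_p(1)$. For a defier $k$, write $z_k=z_{A,k}$ and $h(t)=\check h+t\hat G^{-1}z_k$. Then
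$$\bar m_A(h(t))=-tz_k,\qquad m_{A,k}(h(t))=Ltz_k,\qquad L=z_k'\hat G^{-1}z_k+\frac{u_k+z_k'\check h}{t}.$$
For any fixed $c>0$, w.p.a.1 we have $L\ge p$ for all defiers and all $|t|\ge c/\sqrt p$. Any feasible multiplier then satisfies $\lambda'\bar m_A<1/p$. Since $\log(1+v)\le v$,
$$\hat Q_A(h(t))\le1/p. \tag{A12}$$
The Gram matrix of the defiers, divided by $n$, converges in norm to $I/8$. Some defier therefore has $c\le|(\hat G^{-1}z_k)_1|\le C\sqrt p$. We can thus choose $t$ with $c/\sqrt p\le|t|\le C$ such that $h_1(t)=1$. The corresponding parameter lies in $\Theta_n$.

*Block B.* We show that $\hat Q_B$ favors low kurtosis, an effect related to the Bartlett correction (DiCiccio et al. 1991). For $h_1\in[-1/2,1]$, the residual in group $B$ has absolute value $e_i=1+100\,\iota_i(1-h_1)$. Its kurtosis $\mathcal K(h_1)=Ee^4/(Ee^2)^2$ equals one at $h_1=1$ and exceeds 60 for $|h_1|\le1/2$.

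Let $X$ be the matrix whose rows are the moments of group $B$, and let $R$ project onto its column space. Put
$$v=R\mathbf 1,\qquad M_l=\sum_iv_i^l,\qquad T=\sum_iR_{ii}^2.$$
Apply Lemma A1(a) separately for $\iota=0$ and $\iota=1$, and use $\max_i|\|z_{B,i}\|^2/p-1|=o_p(1)$. This gives $R_{ii}=(1+o_p(1))pe_i^2/\sum_je_j^2$, uniformly in $i$ and $h_1$. Consequently,
$$\max_iR_{ii}\le Cn^{-\delta}\ \text{ w.p.a.1},\qquad T=\{2\mathcal K(h_1)+o_p(1)\}p^2/n. \tag{A13}$$

Multiply the $z_{B,i}$ by independent fair signs, which preserves their law, and condition on everything except these signs. Then $v_i-R_{ii}$ is a Rademacher sum with variance $R_{ii}(1-R_{ii})$. It follows that
$$EM_2=p,\qquad\operatorname{Var}M_2\le2p,\qquad EM_3=(3+o(1))T,\qquad EM_4\le(3+o(1))T.$$
By Hoeffding's inequality, $\|v\|_\infty\le n^{-\delta/4}$ except with probability $e^{-n^c}$, and every fixed moment of $\|v\|_\infty$ tends to zero.

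Flipping sign $j$ changes $v_i$ by $-2R_{ij}$ for $i\ne j$ and replaces $v_j$ by $2R_{jj}-v_j$. Since $\sum_iR_{ij}^2=R_{jj}$, the change in $M_l$, for $l=3,4$, is
$$-2l\sum_iR_{ij}v_i^{l-1}+O\big(R_{jj}(1+\|v\|_\infty)^3+|v_j|^l\big).$$
We have $\|R\|\le1$ and $Ev_i^{2j}\le C_jR_{ii}^j$. The Efron–Stein inequality therefore gives $\operatorname{Var}M_l\le CT$.

The standard deviations of $M_2,M_3,M_4$ are thus $O(n^{-3\delta/2}p^2/n)$. Each is a polynomial of degree at most eight in the signs. Such a polynomial deviates from its mean by $t$ standard deviations with probability at most $Ce^{-ct^{1/4}}$ (O'Donnell 2014, Chapter 9).

Take a union bound over a grid of $h_1$ with mesh $n^{-10}$. The bounds extend between grid points because
$$dR/dh_1=(I-R)\Lambda R+R\Lambda(I-R),\qquad\Lambda=\operatorname{diag}(d\log e_i/dh_1),\qquad\|\Lambda\|\le100.$$
Uniformly in $h_1$, we obtain $\|v\|_\infty=o_p(1)$ and
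$$M_2=p+o_p(p^2/n),\qquad M_3=3T+o_p(p^2/n),\qquad M_4\le3T+o_p(p^2/n).$$

Now $v=X\lambda$ for some $\lambda$, and $X'(\mathbf 1-v)=0$. Using $\log y\le\omega y-1-\log\omega$ with $\omega=1-v_i$ for the upper bound, we get
$$\sum_i\log(1+v_i)\le n\hat Q_B(h_1)\le\sum_i\{-v_i-\log(1-v_i)\}.$$
Expand both sides to fourth order and use $M_1=M_2$. Uniformly in $h_1$,
$$\frac p2+\frac T4-o_p(p^2/n)\le n\hat Q_B(h_1)\le\frac p2+\frac{7T}4+o_p(p^2/n).$$

By (A13), w.p.a.1 every $h$ with $|h_1|\le1/2$ has $n\hat Q(h)\ge p/2+29p^2/n$. By (A12), the point constructed with $h_1=1$ has $n\hat Q\le p/2+4p^2/n+n/p$. Since $n/p=o(p^2/n)$, the latter value is smaller. Hence $|\hat h_1|>1/2$ w.p.a.1. □
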